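# Client-Side Federated Acceleration: Tight Round Complexity When the Server Only Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several federated learning (FL) methods, including FedDeper, handle non-iid data on the clients alone. The server only samples $m$ of $n$ clients and averages one vector from each. We determine how fast this architecture can converge for smooth, strongly convex losses with condition number $\kappa$ and arbitrary heterogeneity. The answer depends on whether clients know the sampling schedule. For time-invariant linear rules that do not know it, the optimal round complexity on quadratic losses is
$$\frac nm+\sqrt\kappa+\frac{\sqrt{n\kappa}}{m^{3/4}},$$
up to a factor $O(\log n)$. The lower bound allows unlimited client memory and local training. If the schedule is public, the last term improves to $\sqrt{n\kappa}/m$ for all smooth, strongly convex losses. This is optimal among zero-respecting methods with any server. Both rates improve on the $n/m+\sqrt{n\kappa/m}$ rounds of the accelerated local-training methods 5GCS and TAMUNA.

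**Index Terms:** federated learning, depersonalization, partial participation, acceleration, lower bounds

## I. Introduction

FL trains a shared model on data that stay on many devices, and its main cost is communication. FedAvg [1] keeps the protocol small: a few clients download the model and train it, and the server averages the results. Two effects slow it down: (i) each round sees only a sample of the clients, and (ii) non-iid data pull the local models apart.

The established remedies enlarge the protocol. SCAFFOLD [2] transmits control variates. 5GCS [3], which builds on Point-SAGA [4], keeps a dual vector on the server. TAMUNA [5] sends each cohort a second message. The last two need $O(n/m+\sqrt{n\kappa/m})$ rounds per constant-factor reduction of the error. Minibatch Katyusha [6] is faster, but uses server momentum and full gradients. Among methods that circulate a single vector, MISO [7] needs $O(n/m+\kappa)$ rounds, and the accelerated single-token method of [8] needs $O(n\sqrt\kappa)$.

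Zhou et al. [9] take a different route. Their FedDeper leaves the protocol unchanged and pushes each upload away from a personalized model stored on the client. In their experiments it competes with SCAFFOLD at half the traffic, although its guarantee assumes bounded dissimilarity and has the same order as that of FedAvg. FedInit [10], [11] and the heavy-ball method of [12] also reuse stale client models. Limits on local training without client memory are studied in [13], [14].

*This raises the question of how much of a sophisticated server can be replaced by private client memory.* We answer it for strongly convex losses, where linear rates distinguish the possibilities.

- We introduce FedDefer, in which a client withholds most of its update until its next visit. It uses no knowledge of the schedule, and on quadratic losses its round complexity is $O(n/m+\sqrt\kappa+\sqrt{n\kappa}/m^{3/4})$.
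- We prove that the exponent $3/4$ is optimal among all time-invariant linear client rules. Such rules are therefore polynomially weaker than methods with server momentum.
- We introduce FedRelay, which closes this gap when the schedule is public. It attains the optimal complexity $\Theta(n/m+\sqrt\kappa+\sqrt{n\kappa}/m)$ with a server that only averages.

Section II defines the model and Section III the two methods. Section IV states the results, Section V compares them with earlier bounds, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Backgrounds

There are $n\ge2$ clients, and the problem is
$$\min_{x}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
with solution $x^*$. Let $p:=m/n$. Round $k$ has three parts.

(i) *Broadcasting:* a uniform $m$-subset $\mathcal U^k$ of clients, called the cohort, is drawn independently of the past and receives $x^k$.

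(ii) *Local update:* each client in $\mathcal U^k$ updates its private memory and uploads one model-sized vector. The other clients do nothing.

(iii) *Aggregation:* $x^{k+1}$ is the plain average of the $m$ uploads. The server keeps no other vector.

Clients are *informed* if they know $\mathcal U^0,\dots,\mathcal U^k$ in round $k$, for instance through a shared sampling seed. They are *blind* if they see only the models sent to them.

A lower bound for blind clients must restrict their arithmetic, since an arbitrary map could hide extra vectors in the digits of $x^k$. We restrict only their behavior on quadratic losses
$$f_i(y)=\tfrac12y^\top H_iy-b_i^\top y,\qquad \mu I\preceq H_i\preceq LI.\tag{2}$$

**Definition 1 (Blind linear rule).** Let $x^0=0$. A rule is *blind linear* if there are functions $\alpha_l,\psi_l:[\mu,L]\to\mathbb R$, $l\ge0$, with the following property. A client with loss (2) that has received $x_{(0)},\dots,x_{(j)}$ on its successive visits uploads
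$$\sum_{l=0}^j\alpha_l(H_i)\,x_{(j-l)}+\psi_j(H_i)\,b_i .\tag{3}$$
The functions act on the eigenvalues of $H_i$. They are arbitrary and may depend on $n,m,\mu,L$.

This covers every client that stores any number of vectors, initialized at $x^0$, and runs on each visit a fixed program of linear combinations, gradient evaluations and proximal steps. With exact gradients and constant parameters, FedAvg, FedInit, MISO and FedDeper are examples.

## III. Federated Learning with Client-Side Acceleration

Both methods have one parameter $\theta$, with $\max\{p,1/m\}\le\theta\le1$. Set
$$\eta:=\frac1{32},\quad \Gamma:=\frac\eta\theta,\quad \beta:=1-\theta,\quad \nu:=p\theta,\quad q:=\frac p\theta,\quad \gamma:=\sqrt{\frac{\nu}{\mu L}} .$$

### A. Correcting Drift with a Personalized Model

Client $i$ stores $v_i$, initially $x^0$. On receiving $x$, it computes
$$y_i:=\arg\min_y\Big\{f_i(y)+\frac1{2\gamma}\|y-x-\nu(x-v_i)\|^2\Big\},\qquad d_i:=x-y_i,\qquad v_i\leftarrow v_i-\frac\eta\nu d_i.\tag{4}$$
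For $\nu=1$ the penalty is the regularizer $\|v_i+y-2x\|^2$ of [9].

The mean $z$ of all the $v_i$ moves by $-\Gamma$ times the cohort average of the $d_i$. No party knows $z$. A small $\theta$ lets $z$ take long steps, and both methods make the model follow $z$ with a stabilizing lag.

### B. Deferring the Update

A blind client creates this lag by paying its step in two parts. It uploads a small part now and the rest on its next visit.

### C. Relaying Momentum through Returning Clients

Informed clients can instead keep an old model $a$ in one cohort $\mathcal W$. When a member of $\mathcal W$ returns, it applies a momentum step, and the current cohort takes over. Two independent cohorts intersect with probability
$$q_*:=1-\binom{n-m}{m}\Big/\binom nm .$$

### D. Procedures and Further Discussion

> **Algorithm 1: FedDefer.** Let $\lambda:=(1-\theta)(1-p)$. Each client also stores $e_i$, initially $0$. In every round, a sampled client that receives $x$ does the following.
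> 1. Perform (4).
> 2. Upload $x-\Gamma\big((1-\lambda)d_i+\lambda e_i\big)$.
> 3. Set $e_i\leftarrow d_i$.

> **Algorithm 2: FedRelay.** Let $\theta:=p/q_*$. Initially $\mathcal W$ is any $m$-set, and its members store $a=x^0$. Alternate two kinds of rounds, with $x$ the broadcast model and $\mathcal U$ the cohort.
> 1. *Training round.* Each $i\in\mathcal U$ performs (4) and uploads $x-\eta d_i$.
> 2. *Relay round.* Each $i\in\mathcal U\cap\mathcal W$ uploads $x+\frac{m\beta}{|\mathcal U\cap\mathcal W|}(x-a)$, and the other sampled clients upload $x$. If $\mathcal U\cap\mathcal W\neq\varnothing$, then $\mathcal W\leftarrow\mathcal U$, and its members store $a\leftarrow x$.

For $\theta=1$, FedDefer is a damped minibatch Point-SAGA [3], [4] written in centered dual variables, which removes the server's dual vector. The random refresh of $a$ follows loopless Katyusha [15]. The new elements are the deferred payment, the use of cohort intersections as the refresh event, and the analysis for $\theta<1$.

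## IV. Convergence Analysis

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa:=L/\mu$.

No similarity between clients is assumed. The letters $c,C$ denote positive absolute constants, which may change from line to line. Let
$$\Delta:=\|x^0-x^*\|^2+\frac1{\mu Ln}\sum_i\|\nabla f_i(x^*)\|^2 .$$
A method has *rate* $\rho\in(0,1)$ on a class if $\mathbb E\|x^K-x^*\|^2=O(\rho^{2K})$ on each instance, with an instance-dependent constant. We call $1/(1-\rho)$ its *round complexity*.

**Theorem 1 (Blind clients).** There is an absolute constant $C_0\ge1$ such that, on quadratic losses (2), FedDefer with $\theta=\min\{1,\,2p+C_0/\sqrt m\}$ satisfies
$$\mathbb E\|x^K-x^*\|^2\le Cn^2\kappa\,\Delta\,e^{-cK/\Lambda}\tag{5}$$
with
$$\Lambda=\frac nm+\sqrt\kappa+\frac{\sqrt{n\kappa}}{m^{3/4}} .$$
With $\theta=1$, it satisfies (5) with $\Lambda=n/m+\sqrt{n\kappa/m}$ for all losses obeying Assumption 1.

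**Theorem 2 (Matching lower bound).** If a blind linear rule has rate $\rho$ on all quadratic losses (2) in dimensions one and two, then
$$\frac1{1-\rho}\ge c\left(\frac nm+\sqrt\kappa+\frac{\sqrt{n\kappa}}{m^{3/4}\log n}\right).$$

**Remark 1.** The exponent comes from a balance between step length and noise. A step $\Gamma$ leads to about $\sqrt{\kappa/(p\Gamma)}$ rounds. Deferred payments arrive at random times and add noise of relative variance $\Gamma^2/m$, which limits $\Gamma$ to order $\sqrt m$. Lemma 4 shows that every convergent blind linear rule obeys the same limit.

Lower bounds for stationary linear iterations appear in [16], and the slit-plane argument in Lemma 5 adapts the gain-margin method of [17]. That argument alone gives $\sqrt\kappa$. The term with $m^{3/4}$ comes from combining it with Lemma 4.

For the next result, consider *zero-respecting* methods. They use the sampling in (i), with one exchange per round, but may have any server, any message size and unlimited local computation. They start at $0$. A party may use a coordinate only after it is nonzero in a vector it received, or in a gradient or proximal point it computed from its own loss.

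**Theorem 3 (Informed clients).** (i) Under Assumption 1, in any Hilbert space, FedRelay satisfies (5) with
$$\Lambda=\frac nm+\sqrt\kappa+\frac{\sqrt{n\kappa}}m .$$
(ii) For $\kappa\ge2$, every zero-respecting method with rate $\rho$ on quadratic losses in $\ell^2$ has $1/(1-\rho)\ge c\Lambda$.

Part (ii) is the standard chain argument, as in [18], [19]. We include its proof for completeness.

**Corollary 1.** Let $\kappa\ge n$. The smallest cohort that attains the full-participation complexity $O(\sqrt\kappa)$ has size $\Theta(\sqrt n)$ for informed zero-respecting clients. For blind linear rules on quadratic losses, it has size $n^{2/3}$ up to logarithmic factors.

**Remark 2.** The upper bounds still hold if the minimization in (4) is replaced by $C(1+\sqrt{\nu\kappa})\log(n\kappa)$ gradient steps started at $x$. See the end of Appendix B.

## V. Performance Comparison

The table compares round complexities with exact gradients, omitting constants and logarithms.

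| Method | Requirement beyond Section II (i)–(iii) | Round complexity |
|---|---|---|
| MISO [7] | none | $n/m+\kappa$ |
| SCAFFOLD [2] | server state, two vectors | $n/m+\kappa$ |
| 5GCS [3] | server state | $n/m+\sqrt{n\kappa/m}$ |
| TAMUNA [5] | second message to each cohort | $n/m+\sqrt{n\kappa/m}$ |
| Katyusha [6] | server state, full gradients | $n/m+\sqrt\kappa+\sqrt{n\kappa}/m$ |
| **FedDefer**, $\theta=1$ | none | $n/m+\sqrt{n\kappa/m}$ |
| **FedDefer**, quadratic losses | none | $n/m+\sqrt\kappa+\sqrt{n\kappa}/m^{3/4}$ |
| **FedRelay** | public schedule | $n/m+\sqrt\kappa+\sqrt{n\kappa}/m$ |

For example, take $m=\sqrt n$ and $\kappa\ge n$. The bounds for 5GCS and TAMUNA are of order $n^{1/4}\sqrt\kappa$. FedDefer needs $O(n^{1/8}\sqrt\kappa)$ rounds on quadratics, and no blind linear rule improves this by more than a logarithmic factor. FedRelay needs $O(\sqrt\kappa)$.

## VI. Conclusion

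With a public schedule, client memory fully replaces server-side drift correction and momentum. Without one, time-invariant linear clients lose a polynomial factor, and their optimal cohort exponent on quadratics is $3/4$.

For blind clients with nonquadratic losses, our results place the exponent between $1/2$ and $3/4$, and its value remains open. We do not treat gradient noise or nonconvex losses.

## Appendix A. Proof of Lemmas

A bar or $\operatorname{avg}$ denotes the average over all clients, and $\operatorname{Var}$ the corresponding variance. A subscript $\mathcal U$ denotes the cohort average. For any fixed vectors $d_i$,
$$\mathbb E\|d_{\mathcal U}-\bar d\|^2=\frac{n-m}{m(n-1)}\operatorname{Var}(d_i)\le\frac1m\operatorname{avg}\|d_i\|^2.\tag{6}$$

For the upper bounds, subtract $x^*$ from $x,y_i,a$, and subtract $x^*-\frac\gamma\nu\nabla f_i(x^*)$ from $v_i$. Let
$$\phi_i(y):=\gamma\big[f_i(x^*+y)-f_i(x^*)-\langle\nabla f_i(x^*),y\rangle\big].$$
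This function is $\gamma\mu$-strongly convex and $\gamma L$-smooth, and has minimum $0$ at $0$.

An *iteration* is one round of FedDefer or two rounds of FedRelay. A superscript $+$ marks the next iteration.

**Definition 2 (State).** The state is $X=(z,a,h)$, where $z:=\bar v$ and $h_i:=\nu(z-v_i)$, so that $\bar h=0$. For FedDefer, define $a:=z+\frac{(1-p)\Gamma}{p}\bar e$.

**Lemma 1 (State Recursion).** At the start of each iteration, $x=\theta z+\beta a$. With $w:=z-a$ and $r:=-\nu\beta w$,
$$\nabla\phi_i(y_i)=h_i+r+d_i,\qquad z^+=z-\Gamma d_{\mathcal U},\qquad h_i^+=h_i+\eta(\mathbf 1_{i\in\mathcal U}d_i-pd_{\mathcal U}).\tag{7}$$
Let $x':=x-\eta d_{\mathcal U}=\theta z^++\beta a$. In FedRelay, $a^+=x'$ with probability $q$ and $a^+=a$ otherwise, independently of all earlier rounds. In FedDefer,
$$a^+=(1-q)a+qx'+\xi,\qquad \xi:=-(1-p)\Gamma(e_{\mathcal U}-\bar e).\tag{8}$$

*Proof.* The identity for $x$ holds initially. Given it, $\nu(x-v_i)=h_i+r$, and (7) restates (4).

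In FedRelay, a relay occurs with probability $q_*=q$, whatever $\mathcal W$ is. It changes the model from $x'$ to $x'+\beta(x'-a)=\theta z^++\beta x'$, as required.

In FedDefer, $\theta z+\beta a=z+\frac{\lambda\Gamma}p\bar e$. This changes by $-\Gamma d_{\mathcal U}+\lambda\Gamma(d_{\mathcal U}-e_{\mathcal U})$, exactly as $x$ does. Also
$$a^+-a=-p\Gamma d_{\mathcal U}-(1-p)\Gamma e_{\mathcal U}=p(z^+-a)+\xi=q(x'-a)+\xi.\qquad\blacksquare$$

From now on, $x,y_i,d_i$ are regarded as functions of the state, for all clients $i$. Put $D:=\operatorname{avg}\|d_i\|^2$.

**Definition 3 (Potential).** Let $\Lambda_\theta:=1/p+\sqrt{\theta\kappa/p}$ and $\epsilon:=c_0/\Lambda_\theta\le c_0p$. Here $c_0\le1/2$ is a sufficiently small absolute constant. Define
$$\mathcal L(a,\hat y;h):=\operatorname{avg}\Big[\phi_i(\hat y_i)+\tfrac12\|a-\hat y_i\|^2-\langle h_i,\hat y_i\rangle\Big],\qquad M(a;h):=\min_{\hat y_1,\dots,\hat y_n}\mathcal L(a,\hat y;h),$$
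$$Q:=\frac{1-\eta p\beta}{2\Gamma}\|z\|^2+\frac{\theta\beta}2\|a\|^2,\qquad N:=\frac{\operatorname{avg}\|h_i\|^2}{2\eta p},\qquad V:=Q+N+\frac{\beta}{\theta(q-\epsilon)}M(a;h).$$
The coefficient of $M$ lies in $[0,2/p]$.

**Lemma 2 (One-Iteration Progress).** Start from any state and update $z,h$ by (7). Independently, let $a^+=x'$ with probability $q$ and $a^+=a$ otherwise. Then
$$V\ge\tfrac\theta2(\|z\|^2+\beta\|a\|^2)\ge\tfrac\theta2\|x\|^2,\qquad \mathbb EV^+\le(1-\epsilon)V-\tfrac18D .$$

*Proof.* Since $\phi_i\ge0$ and $\bar h=0$, completing the square gives $M\ge-\frac12\operatorname{avg}\|h_i\|^2$. Hence $V\ge Q$, and the first claim follows.

Put $g:=\bar d+r$ and $\Pi:=\operatorname{avg}\langle\nabla\phi_i(y_i),y_i\rangle$. By (7) and $y_i=x-d_i$,
$$\Pi=\langle g,x\rangle-\operatorname{avg}\langle h_i,d_i\rangle-\langle r,\bar d\rangle-D.\tag{9}$$

*The terms $Q$ and $N$.* Convexity gives $\mathbb E\|a^+\|^2-\|a\|^2\le p(\mathbb E\|z^+\|^2-\|a\|^2)$. Using $\nu\Gamma=\eta p$,
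$$\begin{aligned}\mathbb EQ^+-Q&\le\frac{\mathbb E\|z^+\|^2-\|z\|^2}{2\Gamma}+\frac{\nu\beta}2(\|z\|^2-\|a\|^2)\\&=-\langle g,z\rangle+\frac\Gamma2\mathbb E\|d_{\mathcal U}\|^2-\frac{\nu\beta}2\|w\|^2.\end{aligned}\tag{10}$$
The vectors $h_i^+$ are obtained by centering $h_i+\eta\mathbf 1_{i\in\mathcal U}d_i$. Centering does not increase the mean square, so
$$\mathbb EN^+-N\le\operatorname{avg}\langle h_i,d_i\rangle+\tfrac\eta2D.\tag{11}$$

*The term $M$.* Write $M=M(a;h)$, and let $\hat y$ attain it. With $u:=x+r$, equation (7) shows that $y$ attains $M(u;h)$. Put $\delta_i:=(a-\hat y_i)-(u-y_i)$. The convex function $\phi_i-\langle h_i,\cdot\rangle$ has gradient $u-y_i$ at $y_i$. Its tangent inequality and an expansion of $\|a-\hat y_i\|^2$ give
$$B:=M-M(u;h)-\langle g,a-u\rangle\ge\tfrac12\operatorname{avg}\|\delta_i\|^2 .$$

Bound $M^+$ using the candidate $\hat y$ when $a^+=a$, and the candidate $y$ when $a^+=x'$. We have $\mathbb Eh_i^+-h_i=\eta p(d_i-\bar d)$. Up to vectors independent of $i$, $-\hat y_i$ equals $d_i+\delta_i$ and $-y_i$ equals $d_i$. So replacing $h$ by $h^+$ costs at most $\eta p(\frac32D+B)$ in expectation in either case. With $P:=\mathbb E\mathcal L(x',y;h)$,
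$$\mathbb EM^+-(1-\epsilon)M\le\epsilon P+(q-\epsilon)(P-M)+\eta p(\tfrac32D+B).$$
Since $x'-u=-\eta d_{\mathcal U}-r$ and $\mathbb Ex'-a=\theta w-\eta\bar d$,
$$\begin{aligned}P-M&=-B+\langle g,\mathbb Ex'-a\rangle+\tfrac12\mathbb E\|x'-u\|^2\\&=-B+\theta\langle g,w\rangle-\eta\|\bar d\|^2+\tfrac{\eta^2}2\mathbb E\|d_{\mathcal U}\|^2+\tfrac12\|r\|^2 .\end{aligned}$$
Moreover,
$$P=\operatorname{avg}\big[\phi_i(y_i)+\tfrac12\mathbb E\|d_i-\eta d_{\mathcal U}\|^2+\langle h_i,d_i\rangle\big]\le\Pi+2D+pN .$$
Because $q-\epsilon\ge\eta p$, the terms in $B$ can be dropped. Thus
$$\begin{aligned}\frac{\beta\,[\mathbb EM^+-(1-\epsilon)M]}{\theta(q-\epsilon)}\le{}&\beta\langle g,w\rangle-\beta\Gamma\|\bar d\|^2+\frac{\eta\Gamma}2\mathbb E\|d_{\mathcal U}\|^2+\frac\beta{2\theta}\|r\|^2\\&+3\eta D+\frac{2\epsilon}p(\Pi+2D+pN).\end{aligned}\tag{12}$$

*Summation.* Add (10)–(12), and use $z-\beta w=x$ and (9). From (6) and $\theta m\ge1$,
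$$\tfrac{(1+\eta)\Gamma}2\mathbb E\|d_{\mathcal U}\|^2-\beta\Gamma\|\bar d\|^2\le\theta\Gamma\|\bar d\|^2+\tfrac\Gamma mD\le2\eta D .$$
From $p\le\theta$, both $p\beta^2$ and $\nu\beta$ are at most $4/27$. Hence
$$\tfrac\beta{2\theta}\|r\|^2\le\tfrac18\nu\beta\|w\|^2,\qquad |\langle r,\bar d\rangle|\le\tfrac18\nu\beta\|w\|^2+\tfrac8{27}D .$$
The total coefficient of $D$, apart from the last term of (12), is at most $-1+\frac8{27}+\frac{11}2\eta<-\frac12$. With $R:=\Pi+D+\nu\beta\|w\|^2$, we obtain
$$\mathbb EV^+-(1-\epsilon)V\le-\tfrac14R+\epsilon(Q+3N+4R/p).\tag{13}$$

Strong convexity gives $\|x\|^2\le2\Pi/(\gamma\mu)+2D$. The $h_i$ are obtained by centering $\nabla\phi_i(y_i)-d_i$, so cocoercivity gives $\operatorname{avg}\|h_i\|^2\le2\gamma L\Pi+2D$. Also $Q\le C\theta(\|x\|^2+\beta\|w\|^2)$. Since
$$\frac\theta{\gamma\mu}=\frac{\gamma L}p=\sqrt{\frac{\theta\kappa}p},$$
the last term of (13) is at most $C\epsilon\Lambda_\theta R=Cc_0R$. For small $c_0$ this is at most $R/8$. ∎

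Now let the losses be quadratic. Put $G_i:=I-(I+\gamma H_i)^{-1}$ and $G:=\operatorname{avg}G_i$. Then $0\preceq G_i\preceq I$ and
$$d_i=G_ix-(I-G_i)(r+h_i).\tag{14}$$
Here $V$ is a nonnegative quadratic form. Since $M(0;h)\le0$ and $M(a;0)=\frac12a^\top Ga$, the triangle inequality for $\sqrt V$ gives
$$V(z,a,h)\le C\Big(\theta\|z\|^2+\theta\|a\|^2+\frac{a^\top Ga+\operatorname{avg}\|h_i\|^2}p\Big).\tag{15}$$
In particular, for any vector $\delta$,
$$V(\Gamma\delta,p\Gamma\delta,h)\le C\big(\|\delta\|^2/\theta+\operatorname{avg}\|h_i\|^2/p\big).\tag{16}$$

Let $T$ be the random linear map given by (7) and (8) with $\xi$ deleted. Put
$$\chi:=1-\epsilon/2,\qquad \ell(X):=D/8+\epsilon\theta\|x\|^2/4 .$$
Lemma 2 and convexity of $V$ give the first inequality below. Equations (6) and (16) give the second.
$$\mathbb EV(TX)+\ell(X)\le\chi V(X),\qquad \mathbb EV(TX-\mathbb ETX)\le CD.\tag{17}$$
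For independent copies $T_k$ of $T$, define the quadratic form
$$W(X):=\sum_{k\ge0}\chi^{-k}\,\mathbb E\,\ell(T_{k-1}\cdots T_0X).$$
Telescoping (17) and shifting the sum show that
$$\ell\le W\le V,\qquad \mathbb EW(TX)=\chi\big(W(X)-\ell(X)\big).\tag{18}$$

The bound (15) charges up to $\|\xi\|^2/p$ for a perturbation $\xi$ of $a$. The next lemma removes the factor $1/p$.

**Lemma 3 (Bounded Noise Response).** For quadratic losses and $\theta\ge2p$, every vector $\xi$ satisfies $W(0,\xi,0)\le C\|\xi\|^2$.

*Proof.* If $\xi$ lies in the eigenspaces of $G$ with eigenvalues at most $p$, use (15). By the triangle inequality, it remains to treat $\xi$ in the other eigenspaces.

Define deterministic states $\tilde X_k=(z_k,a_k,0)$ by $z_0=0$, $a_0=\xi$ and
$$x_k=\theta z_k+\beta a_k,\qquad z_{k+1}=z_k-\Gamma Gx_k,\qquad a_{k+1}=a_k+p(z_{k+1}-a_k).$$
Let $\mathcal E_k:=x_k^\top Gx_k+p\theta\|z_k\|^2+p\beta\|a_k\|^2$. We first show that
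$$\sum_{k\ge0}(1+c_1p)^k\mathcal E_k\le C\|\xi\|^2\tag{19}$$
for an absolute $c_1>0$ independent of $c_0$.

It suffices to consider one eigenvalue $t\in(p,1]$, so that all variables are scalars. With $s:=(1-p)(1-\eta t)$, for $k\ge1$ we have
$$x_k=sx_{k-1}+pz_k,\qquad (1-p)(a_k-a_{k-1})=p(z_k-a_k).$$
Using $b^2-b'^2\le2b(b-b')$ and $2p\Gamma\le\eta$,
$$\begin{aligned}s(x_k^2-x_{k-1}^2)&\le2px_kz_k-2\eta tx_k^2,\\(1-p)\beta(a_k^2-a_{k-1}^2)&\le2px_kz_k-2p\theta z_k^2-2p\beta a_k^2,\\\tfrac{2p}{\Gamma t}(z_{k+1}^2-z_k^2)&\le-4px_kz_k+\eta tx_k^2 .\end{aligned}$$
So $J_k:=sx_k^2+(1-p)\beta a_k^2+\frac{2p}{\Gamma t}z_{k+1}^2$ satisfies $J_k+\eta\mathcal E_k\le J_{k-1}$. Since $t>p$ and $z_{k+1}^2\le2z_k^2+2\Gamma^2t^2x_k^2$, we also have $pJ_k\le C\mathcal E_k$. Therefore
$$(1+c_1p)J_k+\tfrac\eta2\mathcal E_k\le J_{k-1}.$$
As $J_0+\mathcal E_0\le5\xi^2$, telescoping proves (19). We take $c_0\le c_1/2$, so that $\chi^{-1}\le1+c_1p/2$.

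At $\tilde X_k$ we have $\|r\|^2\le2p\theta\mathcal E_k$. Thus (14) and $G_i^2\preceq G_i$ give $D+\ell\le C\mathcal E_k$. Write
$$T_k\tilde X_k=\tilde X_{k+1}+Y_k+Z_k,\qquad Z_k:=T_k\tilde X_k-\mathbb ET_k\tilde X_k .$$
The deterministic defect is
$$Y_k=\big(\Gamma(I-G)r,\ p\Gamma(I-G)r,\ (\eta p(d_i-\bar d))_i\big).$$
By (16) and (17), $V(Y_k)\le Cp\,\mathcal E_k$ and $\mathbb EV(Z_k)\le C\mathcal E_k$. By linearity,
$$T_{k-1}\cdots T_0\tilde X_0=\tilde X_k+\sum_{j<k}T_{k-1}\cdots T_{j+1}Y_j+\sum_{j<k}T_{k-1}\cdots T_{j+1}Z_j .$$

We bound these three sequences in the seminorm $(\sum_k\chi^{-k}\mathbb E\ell(\cdot))^{1/2}$.

- The first has seminorm at most $C\|\xi\|$ by (19).
- For the second, use the triangle inequality, (18), Cauchy–Schwarz and (19). Its seminorm is at most
$$\sum_j\chi^{-(j+1)/2}V(Y_j)^{1/2}\le C\Big(p\sum_j[\chi(1+c_1p)]^{-j}\Big)^{1/2}\|\xi\|\le C\|\xi\| .$$
- In the third, the terms with indices $j<j'$ are orthogonal. Indeed, $Z_j$ is centered and independent of every other factor in their inner product. So the squared seminorm is $\sum_j\chi^{-j-1}\mathbb EW(Z_j)\le C\|\xi\|^2$.

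Adding the three bounds proves the lemma. ∎

We turn to the lower bound and return to unshifted coordinates. Rule (3) can be run with stored vectors $s_{i,l}$, $l\ge0$, initially $\psi_l(H_i)b_i$. On receiving $x$, the client uploads $\alpha_0(H_i)x+s_{i,0}$ and sets
$$s_{i,l}\leftarrow s_{i,l+1}+\alpha_{l+1}(H_i)x .\tag{20}$$

**Lemma 4 (Bounded Client Gain).** Under the hypothesis of Theorem 2, $\rho\ge1-p$. If also $n\ge5$ and $p\le1/2$, then
$$|\alpha_l(\sigma)|\le7\cdot2^l\sqrt m\qquad\text{for all }l\ge0,\ \sigma\in[\mu,L].$$

*Proof.* Take the scalar instance with all $H_i=\sigma$, $b_1=1$ and $b_i=0$ for $i>1$. Then $x^*\ne0$, while $x^k=0$ until client 1 is sampled. Hence $\rho\ge\rho^2\ge1-p$.

Now assume $n\ge5$ and $p\le1/2$. For a random sequence $u$, write $[u]^2:=\sum_k\mathbb E(u^k)^2$ and $\partial u^k:=u^{k+1}-u^k$. Let $\mathbb E_k$ denote expectation given the first $k$ cohorts, and put $\xi^k:=x^{k+1}-\mathbb E_kx^{k+1}$. Then
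$$0<[\xi]\le[\partial x]<\infty .$$
For the strict inequality, note that $[\xi]=0$ would make $x^k$ deterministic. It would then equal $0$ for all $k$, since it does so with positive probability.

Put $S_l:=\sum_k\mathbb E\operatorname{Var}(s^k_{i,l})$. By (6), $S_0\le2m[\xi]^2$. Let $\delta_{i,l}:=s_{i,l+1}+\alpha_{l+1}x-s_{i,l}$ be the increment in (20). Expanding the mean square and applying (6) to the new mean gives the identity
$$\mathbb E_k\operatorname{Var}(s^{k+1}_{i,l})-\operatorname{Var}(s^k_{i,l})=p\Big[\operatorname{Var}(s^k_{i,l+1})-\operatorname{Var}(s^k_{i,l})+(1-p)(\bar\delta^k_l)^2-\frac{1-p}{n-1}\operatorname{Var}(\delta^k_{i,l})\Big].$$
Since $\operatorname{Var}(\delta_{i,l})\le2\operatorname{Var}(s_{i,l})+2\operatorname{Var}(s_{i,l+1})$, the right side is at least
$$\tfrac p2\big[\operatorname{Var}(s^k_{i,l+1})+(\bar\delta_l^k)^2-3\operatorname{Var}(s^k_{i,l})\big].$$
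If $S_l<\infty$, then $\mathbb E\operatorname{Var}(s^k_{i,l})\to0$, and summing over $k$ gives $S_{l+1}+[\bar\delta_l]^2\le3S_l$. By induction,
$$A_l^2:=\sum_k\mathbb E\operatorname{avg}(\delta^k_{i,l})^2\le[\bar\delta_l]^2+2S_l+2S_{l+1}\le8S_l\le16\cdot4^lm[\xi]^2 .$$

The increment $\partial\bar s_l$ is $p$ times the cohort average of $\delta_{i,l}$, so $[\partial\bar s_l]\le A_l/2$. Also $[\partial\bar\delta_l]\le2A_l$. Differencing $\alpha_{l+1}x=\bar\delta_l+\bar s_l-\bar s_{l+1}$ gives
$$|\alpha_{l+1}|\,[\partial x]\le\tfrac52A_l+\tfrac12A_{l+1}\le7\cdot2^{l+1}\sqrt m\,[\xi].$$
Differencing $\alpha_0x^k=x^{k+1}-\bar s_0^k-\xi^k$ gives
$$|\alpha_0|\,[\partial x]\le[\partial x]+(2\sqrt m+2)[\xi].$$
Divide both inequalities by $[\partial x]\ge[\xi]>0$. ∎

Next define the following formal series in $1/\zeta$:
$$\omega:=\frac p{\zeta-1+p},\qquad U_\sigma(\zeta):=\zeta-\sum_{l\ge0}\alpha_l(\sigma)\omega^l,\qquad F:=\frac{U_\mu}{U_L}.$$
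The constant term of $F$ is $1$.

**Lemma 5 (Bounded Response Ratio).** Let $\kappa>1$. Under the hypothesis of Theorem 2, $F$ is analytic on $\Omega:=\{|\zeta|>\rho\}\cup\{\infty\}$. For real $\zeta\ge1$,
$$0<F(\zeta)\le\frac1\kappa\left(\frac{(1+\rho)(\zeta-\rho)}{(1-\rho)(\zeta+\rho)}\right)^2.\tag{21}$$

*Proof.* Let $P_i$ be the orthogonal projection of $\mathbb R^2$ onto the line at angle $\pi si/n$. The eigenvalues of $\bar P$ move continuously from $(0,1)$ at $s=0$ to $(\frac12,\frac12)$ at $s=1$. So for each $t\in(0,1]$ there are $s$ and a unit vector $u$ with $\bar Pu=tu$. Take
$$H_i=LP_i+\mu(I-P_i),\qquad b_i=P_iu,\qquad\text{so that}\quad x^*=\frac{tu}{tL+(1-t)\mu}.$$

Write $\hat x:=\sum_k\mathbb Ex^k\,\zeta^{-k}$, and define $\hat s_{i,l}$ in the same way. Since each cohort is independent of the past, (20) and the averaging step give
$$\hat s_{i,l}=\omega\Big(\hat s_{i,l+1}+\alpha_{l+1}(H_i)\hat x+\frac\zeta p\psi_l(L)P_iu\Big),\qquad \zeta\hat x=\operatorname{avg}\big(\alpha_0(H_i)\hat x+\hat s_{i,0}\big).$$
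Iterate the first identity, which is valid for formal series because $\omega$ has no constant term. Taking the inner product with $u$ yields
$$\big(tU_L+(1-t)U_\mu\big)\langle u,\hat x\rangle=\frac{t\zeta}p\sum_l\psi_l(L)\omega^{l+1}.$$
Put $\Phi_t:=(1-1/\zeta)\langle u,\hat x\rangle/t$. Comparison with $t=1$ gives
$$\big(t+(1-t)F\big)\Phi_t=\Phi_1.\tag{22}$$

Since $\|\mathbb Ex^k-x^*\|=O(\rho^k)$, each $\Phi_t$ is analytic on $\Omega$, with $\Phi_t(1)=1/(tL+(1-t)\mu)$. Hence $F=2\Phi_1/\Phi_{1/2}-1$ is meromorphic on $\Omega$, and (22) holds there. Moreover $F(1)=1/\kappa$ and $F(\infty)=1$, so $F$ is not constant.

Suppose that $F$ has a pole or takes a value in $(-\infty,0]$. By the open mapping theorem, it then takes uncountably many negative values. The zeros of $\Phi_1$ are isolated, so at some point $F<0$ and $\Phi_1\ne0$. Choose $t\in(0,1)$ with $t+(1-t)F=0$ at that point. This contradicts (22).

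Thus $F$ maps $\Omega$ into $\mathbb C\setminus(-\infty,0]$, and $\operatorname{Re}\sqrt F$ is positive and harmonic. On the real axis $F$ is real, hence positive.

Harnack's inequality states that a positive harmonic function $\varphi$ on the unit disc satisfies
$$\frac{\varphi(r_2)}{\varphi(r_1)}\le\frac{(1+r_1)(1-r_2)}{(1-r_1)(1+r_2)}\qquad(0\le r_2\le r_1<1).$$
Apply it to $\operatorname{Re}\sqrt F$ in the variable $\rho/\zeta$, with $r_1=\rho$ and $r_2=\rho/\zeta$, and square. ∎

## Appendix B. Proof of Theorems

For both algorithms, the initial state has $z=a=x^0-x^*$ and $h_i=-\gamma\nabla f_i(x^*)$. Taking $\hat y_i=a$ gives $M\le\frac{\gamma L}2\|a\|^2$. Since $p\theta\ge1/n$,
$$V^0\le C\theta\sqrt{n\kappa}\,\Delta.\tag{23}$$

**Proof of Theorem 1.** If $\theta=1$, then $\beta=0$, and $a$ affects neither (7) nor $V$. Lemma 2 and (23) then give (5) with $\Lambda=\Lambda_1$, for all losses obeying Assumption 1.

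Now let the losses be quadratic and $\theta=2p+C_0/\sqrt m<1$. By Lemma 1, $X^+=TX+(0,\xi,0)$. Put $E:=\operatorname{avg}\|e_i\|^2$. Conditionally on the past,
$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\frac{\Gamma^2}mE,\qquad \mathbb EE^+=(1-p)E+pD .$$

Expand the quadratic form $W(X^+)$. Since $\xi$ is centered, the cross term involves only $TX-\mathbb ETX$. By (17), (18) and Lemma 3, its expectation is at most
$$C\big(D\,\mathbb E\|\xi\|^2\big)^{1/2}\le\tfrac1{32}D+C\,\mathbb E\|\xi\|^2 .$$
Using (18) and Lemma 3 again, together with $\chi\ge3/4$,
$$\mathbb EW(X^+)\le\chi W(X)-\frac D{16}+C_1\frac{\Gamma^2}mE .$$
The absolute constant $C_1$ does not depend on $C_0$. Since $\Gamma^2/m\le\eta^2/C_0^2$, we can fix $C_0$ so that $C_1\Gamma^2/m\le1/64$. As $1-p/2\le\chi$,
$$\mathbb E\Big[W(X^+)+\frac{E^+}{32p}\Big]\le\chi\Big[W(X)+\frac E{32p}\Big]-\frac D{32}.\tag{24}$$

Initially $E=0$. By (18), (23) and $\Lambda_\theta\le n+\sqrt{n\kappa}$,
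$$\mathbb E\|x^K-x^*\|^2\le\frac4{\epsilon\theta}\chi^KV^0\le Cn^2\kappa\,\Delta\,e^{-cK/\Lambda_\theta}.$$
Finally, whenever $\theta\le2p+C_0/\sqrt m$, including the capped case $\theta=1$,
$$\Lambda_\theta\le\frac nm+\sqrt{2\kappa}+\frac{\sqrt{C_0n\kappa}}{m^{3/4}}.\qquad\blacksquare$$

**Proof of Theorem 2.** Lemma 4 gives $1/(1-\rho)\ge n/m$, which suffices when $\kappa=1$. For $\kappa>1$, letting $\zeta\to\infty$ in (21) gives $1/(1-\rho)\ge\sqrt\kappa/2$. This also covers the third term if $n\le4$ or $p>1/2$. Assume therefore that $n\ge5$ and $p\le1/2$.

By Lemma 4, the series $U_\sigma$ converge for $|\omega|<1/2$, and in particular for $|\zeta|>1+p$. So $U_\mu=FU_L$ holds in the latter region.

Let $\omega\in(0,1/4]$, so that $\zeta=1-p+p/\omega\ge1+3p$. Lemma 4 gives
$$|U_L|\le\zeta+14\sqrt m\le15\sqrt m\,\zeta,\qquad \zeta-\rho\le p/\omega .$$
Since $(1+\rho)^2\zeta/(\zeta+\rho)^2\le2$, inequality (21) yields
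$$|\omega^2U_\mu|\le\frac{30\sqrt m\,p^2}{\kappa(1-\rho)^2}.\tag{25}$$
On the other hand,
$$\omega^2U_\mu=p\,\omega+(1-p)\omega^2-\sum_{l\ge0}\alpha_l(\mu)\omega^{l+2}.$$
Let $\mathcal P$ be the truncation of this series at degree $J:=\lceil7\log_2n\rceil$. By Lemma 4, the remainder on $[0,1/4]$ is at most $2\sqrt m\,2^{-J}$.

Markov's inequality states that a polynomial of degree at most $J$ on an interval $I$ satisfies $\max_I|\mathcal P'|\le(2J^2/|I|)\max_I|\mathcal P|$. With (25), it gives
$$p=\mathcal P'(0)\le8J^2\left(\frac{30\sqrt m\,p^2}{\kappa(1-\rho)^2}+2\sqrt m\,2^{-J}\right).$$
Our choice of $J$ ensures $32nJ^2\le2^J$, so the second summand contributes at most $p/2$. Therefore
$$\frac1{(1-\rho)^2}\ge\frac{\kappa}{480J^2p\sqrt m}=\frac{n\kappa}{480J^2m^{3/2}}.\qquad\blacksquare$$

**Proof of Theorem 3.** (i) We have $p\le q_*\le\min\{1,mp\}$, so $\theta=p/q_*$ is admissible. Also $q_*\ge1-(1-p)^m\ge\frac12\min\{1,mp\}$. Hence
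$$\Lambda_\theta=\frac nm+\sqrt{\frac\kappa{q_*}}\le\frac nm+\sqrt{2\kappa}+\frac{\sqrt{2n\kappa}}m .$$
Lemmas 1 and 2 and (23) give (5) for even $K$. For odd $K$, use
$$\|x'\|^2\le\theta\|z^+\|^2+\beta\|a\|^2\le\tfrac2\theta(V^++V).$$
No step depends on the dimension.

(ii) Let $J\in\{2,n\}$. On sequences $(x_l)_{l\ge1}$, with the constant $x_0:=1$, take
$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{l\ge0,\ l\equiv i\ (\mathrm{mod}\ J)}(x_l-x_{l+1})^2 .$$
If $J=2$ and $n$ is odd, omit the sum for the last client. The links $(l,l+1)$ of each client are disjoint, so Assumption 1 holds.

The average loss is $\frac\mu2\|x\|^2+\frac s2\sum_l(x_l-x_{l+1})^2$, with $s\ge(L-\mu)/(3J)$. Its minimizer is $x^*_l=\varphi^l$, where $\varphi\in(0,1)$ and
$$\ln(1/\varphi)\le\varphi^{-1/2}-\varphi^{1/2}=\sqrt{\mu/s}\le\sqrt{3J/(\kappa-1)} .$$

In each round, the last coordinate in use advances by at most one. For $J=n$, it can advance only if one particular client is sampled. By Jensen's inequality, $\mathbb E\|x^K-x^*\|^2/\|x^*\|^2$ is at least $\varphi^{2K}$ for $J=2$, and at least $\varphi^{2pK}$ for $J=n$. In the latter case it is also at least $(1-p)^K$. Since $1-\rho\le\ln(1/\rho)$,
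$$\frac1{1-\rho}\ge\max\left\{\sqrt{\frac{\kappa-1}6},\ \frac1m\sqrt{\frac{n(\kappa-1)}3},\ \frac nm\right\}.\qquad\blacksquare$$

Corollary 1 follows by comparing each term in Theorems 1–3 with $\sqrt\kappa$.

**Proof of Remark 2.** The objective in (4) has condition number at most $1+\sqrt{\nu\kappa}$, and its minimizer is at distance $\|d_i\|$ from $x$. The stated number of gradient steps therefore computes $d_i$ with relative error $\delta\le(n\kappa)^{-C'}$, for any prescribed constant $C'$.

The identity $x=\theta z+\beta a$ and the update formulas of Lemma 1 remain valid with the computed $d_i$. The new state thus differs from the exact one by at most $\operatorname{poly}(n)\,\delta\sqrt D$.

The function $V$ is nonnegative and has a $\operatorname{poly}(n)$-Lipschitz gradient, so $\sqrt V$ is $\operatorname{poly}(n)$-Lipschitz. The same holds for the seminorm $\sqrt W\le\sqrt V$. By Young's inequality, each potential after an inexact step is at most $1+\epsilon/4$ times its value after an exact step, plus $\operatorname{poly}(n)\,\delta^2D/\epsilon$. For large $C'$, the negative terms in Lemma 2 and (24) absorb this error. ∎
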